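\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\GSE}{\mathrm{GSE}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Sharp Lower-Tail Threshold for the Largest-Coupling Law\\ in Heavy-Tailed Pure Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the pure spherical $p$-spin model, $p\ge3$, with i.i.d.\ symmetric couplings whose tail is regularly varying of index $\alpha$. For $\alpha<2p$, Kim showed that the free energy and the ground state energy are asymptotically functions of the largest coupling. We determine exactly how far this description extends into the lower tail. When $p$ is even, our results concern the larger of the values for $H$ and $-H$.

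Let $T\to\infty$ be a level exceeded by $R\to\infty$ couplings on average. Take zero temperature, or a fixed rescaled temperature at which one coupling of size $T$ has positive free energy. The probability that the whole model does no better than one such coupling is $\exp(-(1+o(1))R)$ if and only if
\[
T\gg\sqrt N\qquad\text{and}\qquad R\ll N^{p-2+\frac1{p-1}} .
\]
The second condition comes from a sharp extremal theorem. If any $m\ge2$ edges of a $p$-uniform hypergraph span more than $p+(2-\frac1{p-1})(m-1)$ vertices, then its edge polynomial has the same maximum on the Euclidean sphere as a single edge. An example with $p$ edges shows that ``more than'' cannot be replaced by ``at least''.
\end{abstract}

\tableofcontents

\section{Introduction}

The free energy of the spherical $p$-spin model with Gaussian couplings converges to the Crisanti--Sommers value \cite{CS,Tal,Chen}. Sawhney and Sellke \cite{SS} proved that the limit is the same for i.i.d.\ couplings with mean zero, unit variance and a finite moment of order $2p$. Kim \cite{Kim25,Kim26} described the other side of this threshold. If the tail index satisfies $\alpha<2p$, the model behaves like the single monomial carrying the largest coupling, and the normalized free energy converges to a function of a Fr\'echet variable. We call this the \emph{largest-coupling law}.

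Kim's proof rests on the non-intersecting monomial (NIM) reduction. The largest $N^{\varepsilon}$ couplings involve disjoint sets of spins, and disjoint monomials cannot cooperate on the sphere. This paper asks how many couplings the law can accommodate. The natural test is the lower tail. Suppose that on average $R$ couplings exceed a level $T$. The law predicts that, to keep the energy below that of one coupling of size $T$, it is necessary and sufficient to suppress these couplings. This has probability about $e^{-R}$. The limit theorem of \cite{Kim26} is the case of bounded $R$.

When $R$ is large, many couplings remain just below $T$. They begin to intersect at $R\asymp\sqrt N$, and once $R\gg N$ a typical spin lies in many of them. We show that the prediction nevertheless survives up to $R\asymp N^{p-2+1/(p-1)}$, provided $T$ stays above the Gaussian scale $\sqrt N$. We also prove a lower bound on the large deviation cost showing that it fails as soon as either boundary is reached.

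\smallskip
\noindent\textbf{A conceptual summary.}
Let $p\ge3$, let the couplings be symmetric and regularly varying, and let $T,R\to\infty$. For even $p$, use the larger of the energies of $H$ and $-H$. At temperatures low enough for one coupling of size $T$ to have positive free energy, there are three possibilities.
\begin{itemize}[leftmargin=2em]
\item \emph{No cooperation} ($T\gg\sqrt N$ and $R\ll N^{p-2+1/(p-1)}$): the cost is $(1+o(1))R$.
\item \emph{Spikes cooperate with each other} ($R\gtrsim N^{p-2+1/(p-1)}$): a cluster of $p$ couplings, each smaller than $T$, beats one coupling of size $T$. The cost is at least $(1+c)R$.
\item \emph{Spikes cooperate with the bulk} ($T\lesssim\sqrt N$): the cost is again at least $(1+c)R$.
\end{itemize}
As $T$ decreases, the spikes cooperate with each other first if $\alpha<4-\frac2{p-1}$, and with the bulk first if $4-\frac2{p-1}<\alpha<2p$. We do not identify the leading constant of the cost beyond the threshold, and we do not treat mixed models.

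\smallskip
\noindent\textbf{Related work and connections.}

\smallskip
\textbf{Spin glasses and random tensors.}
The closest results are the limit theorems of \cite{Kim25,Kim26}. For large deviations of the Gaussian ground state, see \cite{HS}. Bounds for the injective norm of sparse or inhomogeneous tensors \cite{Boe,ZZ,LinLu} are accurate up to constant factors. They are suited to finding the order of the cost, whereas our threshold concerns its leading constant. We use \cite{Boe} to discard small couplings. Our dyadic treatment of delocalized vectors adapts \cite[Lemma~2.6]{SS}.

\smallskip
\textbf{Spectral extremal problems for hypergraphs.}
The maximum of an edge polynomial on the Euclidean sphere is, up to normalization, the $2$-spectral radius of \cite{KLM,Nik}. Nikiforov \cite[Proposition~4.2]{Nik} observed that two triples sharing one vertex have the same value as one triple. Hypergraphs with a small maximum on the $\ell^p$ sphere, which is a different problem, were classified by Lu and Man \cite{LM}. We write the Lagrange equations with edge weights as in \cite{LL}. For $p=3$ we combine the mass shifting of Motzkin and Straus \cite{MS} with the stopping sets of coding theory \cite{Di}. Estimating the cost of avoiding a subgraph by the Harris and Janson inequalities is classical \cite{JLR}. The main new ingredient is Theorem~\ref{thm:extremal}, which identifies the subgraph that matters.

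\section{Model, normalization, and main results}

\subsection{The pure spherical model}

Throughout, $p\ge3$ is fixed and
\[
\theta:=\frac1{p-1}.
\]
Let $X$ be a symmetric random variable such that $\rho(t):=\bbP(|X|>t)$ is regularly varying of index $-\alpha$, with $\alpha>0$. Let $X_I$ be independent copies of $X$, indexed by $I=(i_1\le\dots\le i_p)\in[N]^p$. If $i$ occurs $k_i$ times in $I$, put $w_I=(\prod_i k_i!)^{-1/2}$. Define
\[
h_N(x):=\sum_I w_IX_I\,x_I,\qquad x_I:=x_{i_1}\cdots x_{i_p}.
\]
An index without repetitions is called an \emph{edge} and is identified with a $p$-set $e$. Thus $w_e=1$. We write $M_N:=\max_e|X_e|$.

Let $\mu_N$ be the uniform probability measure on the unit sphere of $\R^N$. For a continuous function $g$ on this sphere, set
\[
\norm g:=\max_{\norm x_2=1}|g(x)|,\qquad
\Psi_N(g):=\max_{\pm}\frac1N\log\int e^{\pm Ng}\,d\mu_N .
\]
The \emph{free energy} and \emph{ground state energy at scale $T$} are
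\[
F_{N,\beta}(T):=\Psi_N(\beta h_N/T),\qquad \GSE_N(T):=\norm{h_N}/T .
\]
For odd $p$ these are the usual quantities for the Hamiltonian $H(\sigma)=NT^{-1}h_N(\sigma/\sqrt N)$. For even $p$ they are the larger of the values for $H$ and $-H$; Remark~\ref{rem:even} explains this choice.

\subsection{Scales and the single-monomial prediction}

The expected number of edges with $|X_e|>T$ is
\[
R_N(T):=\binom Np\rho(T).
\]
The Gaussian normalization is $T=\sqrt{N/p!}$. For $\alpha<2p$, the normalization of \cite{Kim26} is $T=a_N$, where $R_N(a_N)\to1$. As in that paper, let
\[
f_p(\beta):=\sup_{0\le q<1}\Big\{\frac12\log(1-q)+\beta\Big(\frac qp\Big)^{p/2}\Big\},
\qquad \beta_p:=\sup\{\beta:f_p(\beta)=0\}.
\]
At scale $T$, the monomial $Tx_1\cdots x_p$ has limiting free energy $f_p(\beta)$ and ground state energy $p^{-p/2}$.

\begin{defn}[Lower-tail event and its cost]
For $\beta\in(\beta_p,\infty)$, put
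\[
\cE_{N,\beta}(T):=\{F_{N,\beta}(T)\le f_p(\beta)\},\qquad
\cE_{N,\infty}(T):=\{\GSE_N(T)\le p^{-p/2}\}.
\]
For $\beta\in(\beta_p,\infty]$, let $\cI_{N,\beta}(T):=-\log\bbP(\cE_{N,\beta}(T))$.
\end{defn}

For $\alpha<2p$ and fixed $t>0$, \cite[Theorem~2.4(i)]{Kim26} says that $\cI_{N,\beta}(ta_N)\to t^{-\alpha}$. In other words,
\begin{equation}\label{eq:law}
\cI_{N,\beta}(T)=(1+o(1))\,R_N(T)
\end{equation}
when $T=ta_N$. Our proofs do not use that result.

\subsection{Main theorems}

\begin{thm}[Exact range of the largest-coupling law]\label{thm:main}
Fix $\beta\in(\beta_p,\infty]$. Let $T=T_N\to\infty$ satisfy $R_N:=R_N(T)\to\infty$.

\smallskip
\noindent\emph{(i) Validity.} If $T/\sqrt N\to\infty$ and $R_N=o(N^{p-2+\theta})$, then \eqref{eq:law} holds.

\smallskip
\noindent\emph{(ii) Breakdown.} Suppose that along a subsequence $T\le C\sqrt N$, or that along a subsequence $R_N\ge cN^{p-2+\theta}$, for constants $c,C>0$. Then along that subsequence
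\[
\liminf\ \cI_{N,\beta}(T)/R_N>1 .
\]

\noindent\emph{(iii) Order of the cost.} If $T/\sqrt N\to\infty$ and $R_N\le N^{p-1-\kappa}$ for some $\kappa>0$, then $\cI_{N,\beta}(T)\asymp R_N$.
\end{thm}

Thus the two conditions in (i) are necessary and sufficient for \eqref{eq:law}. By (iii), crossing the boundary $R_N\asymp N^{p-2+\theta}$ with $T\gg\sqrt N$ changes the constant in the cost but not its order.

\begin{rem}
Let $\alpha<2p$ and $R_N=N^{s+o(1)}$ with $0<s<p$. Then $T=N^{(p-s)/\alpha+o(1)}$. Hence \eqref{eq:law} holds for $s<s_c$ and fails for $s>s_c$, where
\[
s_c=p-\max\Big\{\frac\alpha2,\ 2-\frac1{p-1}\Big\}.
\]
For example, when $p=3$ and $\alpha<3$, the law holds exactly when $R_N=o(N^{3/2})$.
\end{rem}

The exponent $2-\theta$ comes from the next theorem, which shows how far disjointness can be relaxed in the AM--GM bound \cite[Lemma~4.8]{Kim26}. A \emph{$p$-graph} is a finite family of $p$-sets. A family of edges \emph{spans} the vertices in its union.

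\begin{thm}[Sharp AM--GM bound for intersecting monomials]\label{thm:extremal}
Let $\cG$ be a $p$-graph in which
\begin{equation}\label{eq:sparse}
\text{any $m\ge2$ edges span more than $p+(2-\theta)(m-1)$ vertices.}
\end{equation}
Then $\sum_{e\in\cG}|x_e|\le(\norm x_2^2/p)^{p/2}$ for every $x$. This is false if ``more than'' is replaced by ``at least''.
\end{thm}

The example is the \emph{tied sunflower}. It has a core $A$ of $p-2$ vertices, further distinct vertices $u_i,v_i,z$, and the $p$ edges
\begin{equation}\label{eq:tied}
e_i=A\cup\{u_i,v_i\}\quad(1\le i\le p-1),\qquad e_0=\{u_1,\dots,u_{p-1},z\}.
\end{equation}
Any $j\ge1$ of $e_1,\dots,e_{p-1}$ span $p+2(j-1)$ vertices. Together with $e_0$ they span $2p-2+j\ge p+(2-\theta)j$ vertices, with equality at $j=p-1$. Now take $x=1$ on $A$, $x_{u_i}=x_{v_i}=\sqrt\theta$, and $x_z=t$. Then $\norm x_2^2=p+t^2$, and the ratio of the two sides in Theorem~\ref{thm:extremal} is
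\begin{equation}\label{eq:gain}
\Lambda_0:=\big(1+t\theta^{(p-1)/2}\big)\big(1+t^2/p\big)^{-p/2}>1
\end{equation}
for a small fixed $t>0$. This proves the last sentence of the theorem.

The same estimates show how unlikely Gaussian behavior is below the moment threshold. Let $\mathcal P(\beta)$ be the limit of $F_{N,\beta}(\sqrt{N/p!})$ for standard Gaussian couplings.

\begin{thm}[Probability of the Gaussian value]\label{thm:parisi}
Let $2<\alpha<2p$ and $\bbE X^2=1$. For every $\beta\in(0,\infty)$ and $\varepsilon>0$,
\[
-\log\bbP\Big(\big|F_{N,\beta}(\sqrt{N/p!})-\mathcal P(\beta)\big|\le\varepsilon\Big)\asymp N^p\rho(\sqrt N).
\]
\end{thm}

\section{Background: norm bounds, universality, and sign averaging}

\subsection{Results from the literature}

We use Potter's bounds and Karamata's theorem for regularly varying functions \cite{BGT}, and the following two results. A \emph{fiber} is a set of indices $I$ obtained by fixing all entries but one.

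\begin{prop}[{\cite[Corollary~1.6]{Boe}}]\label{prop:boe}
Let $Y_I$ be independent and centered with $|Y_I|\le\tau$. Suppose that their variances sum to at most $V$ on every fiber. Then
\[
\bbE\Big\lVert\sum_Iw_IY_Ix_I\Big\rVert\le C_p\big(\sqrt V+\tau\log^2N\big).
\]
\end{prop}

The cited result bounds the injective norm of a tensor with independent entries. We apply it to the tensor with entries $w_IY_I$ at ordered indices and zeros elsewhere.

\begin{prop}[{\cite[Theorem~1.5]{SS}}]\label{prop:ss}
If the couplings are i.i.d.\ from a fixed bounded law with mean $0$ and variance $1$, then $F_{N,\beta}(\sqrt{N/p!})\to\mathcal P(\beta)$ in probability.
\end{prop}

We also use two inequalities from \cite[Chapter~2]{JLR}. \emph{Harris's inequality} says that decreasing events of independent variables are positively correlated. For \emph{Janson's inequality}, let $Y$ count the members of a set family that lie in a random set with independent elements. Let $\bar\Delta$ be the expected number of ordered intersecting pairs of such members, equal pairs included. Then
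\[
\bbP(Y\le\bbE Y/2)\le\exp\big(-(\bbE Y)^2/(8\bar\Delta)\big).
\]

\subsection{Lower bounds from a few couplings}

The function $f_p$ is convex, vanishes at $0$, and tends to infinity. Hence for $\beta>\beta_p$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:strict}
f_p((1-\delta)\beta)<f_p(\beta)<f_p((1+\delta)\beta).
\end{equation}
In a rare event, a large cluster of couplings might be cancelled by other couplings. The next lemma limits which ones can do so. Let $\Gamma$ be a family of edges. Let $h_\Gamma$ be the sum of those terms of $h_N$ whose set of variables with odd exponent is the symmetric difference of an odd number of members of $\Gamma$.

\begin{lem}[Sign averaging]\label{lem:sign}
Fix $\lambda,\beta\in(0,\infty)$. Suppose that $h_\Gamma(x)$ depends only on the orthogonal projection of $x$ to a subspace of dimension $3p$, and that $\norm{h_\Gamma}\ge\lambda p^{-p/2}T$. Then
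\[
\GSE_N(T)\ge\lambda p^{-p/2},\qquad F_{N,\beta}(T)\ge f_p(\lambda\beta)-o(1).
\]
The error is deterministic and depends only on $N,p,\lambda,\beta$.
\end{lem}

\begin{proof}
Consider the group of signs $(s_0,\dots,s_N)$ with $s_0\prod_{i\in e}s_i=1$ for all $e\in\Gamma$. A character is trivial on this group exactly when it is a product of the defining characters. So the average of $s_0h_N(s_1x_1,\dots,s_Nx_N)$ over the group is $h_\Gamma$. Both $\norm\cdot$ and $\Psi_N$ are convex and invariant under these sign changes. Therefore replacing $h_N$ by $h_\Gamma$ cannot increase either quantity.

Since $s\mapsto\Psi_N(sg)$ is even and convex, we may scale $\pm\beta h_\Gamma/T$ down to a form $g$ with $\norm g=g(u)=\lambda\beta p^{-p/2}$, where $u$ is a unit vector in the subspace. By equivalence of norms, $g$ has a bounded Lipschitz constant on the unit ball of the subspace. The projection of $\mu_N$ has density proportional to $(1-\norm y_2^2)^{(N-3p-2)/2}$. Restricting the integral to $\norm{y-\sqrt q\,u}_2\le1/N$ gives
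\[
\Psi_N(g)\ge\tfrac12\log(1-q)+\lambda\beta(q/p)^{p/2}-o(1).
\]
Now choose the optimal $q$.
\end{proof}

For $\Gamma=\{e\}$ we have $h_\Gamma=X_ex_e$. By \eqref{eq:strict}, for every $\beta\in(\beta_p,\infty]$, every $\varepsilon>0$ and all large $N$,
\begin{equation}\label{eq:easy}
\cE_{N,\beta}(T)\subset\{M_N\le(1+\varepsilon)T\}.
\end{equation}
When $T\to\infty$, the event on the right has probability $\exp(-((1+\varepsilon)^{-\alpha}+o(1))R_N)$. In particular, $\liminf\cI_{N,\beta}(T)/R_N\ge1$.

\section{Proof of the main theorems}

We first prove Theorem~\ref{thm:extremal}. Suppose it fails, and let $\cG$ be a counterexample with the fewest edges and no isolated vertices. Let it have $m\ge2$ edges and $n$ vertices. Put
\[
\Lambda:=\max\Big\{\sum_{e\in\cG}x_e:\ x\ge0,\ \norm x_2^2=p\Big\}>1 .
\]
Condition \eqref{eq:sparse} passes to subfamilies. So by minimality, \emph{every maximizer has all coordinates positive}.

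\subsection{The AM--GM bound for $p=3$}

A nonempty vertex set is a \emph{stopping set} if no edge meets it in exactly one vertex. Two stopping sets are \emph{separated} if no edge meets both.

\begin{lem}\label{lem:stop}
A $3$-graph with $m$ edges, $n$ vertices, no isolated vertices and $2n\ge3m+4$ has two separated stopping sets.
\end{lem}

\begin{proof}
\emph{Step 1: clusters.}
Call a vertex a \emph{leaf}, a \emph{link} or a \emph{hub} if its degree is $1$, $2$ or at least $3$, respectively. Form a multigraph whose nodes are the edges of the $3$-graph, with each link joining the two nodes that contain it. Call its components \emph{clusters}.

A cluster is \emph{rich} if it contains a cycle or two leaves. It then carries a stopping set that meets only its own nodes: the links of the cycle, or the two leaves and the links of a path between them.

Every other cluster is a tree. If it has $k$ nodes, it has $3k-2(k-1)=k+2$ incidences with leaves and hubs. Call it \emph{rooted} if it has exactly one leaf. A rooted cluster $\mathcal C$ thus has $j_{\mathcal C}\ge2$ incidences with hubs.

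Call a hub \emph{free} if it has degree $3$ and all its nodes lie in rooted clusters. A free hub gives a stopping set that meets only nodes of those clusters. To build it, take the hub and, in each of these clusters, the leaf and the links of the smallest subtree containing the node of the leaf and the nodes of the hub.

\emph{Step 2: counting.}
We have
\[
2n-3m=\#\{\text{leaves}\}-\sum_{\text{hubs }v}(\deg v-2).
\]
For a hub that is not free, $\deg v-2$ is at least half the number of its incidences with rooted clusters. For a free hub, it falls short of this by $\frac12$. Let $L$ count the leaves in rich clusters, and let $\phi$ count the free hubs. Then
\begin{equation}\label{eq:count}
4\le2n-3m\le L+\frac\phi2+\sum_{\mathcal C\text{ rooted}}\Big(1-\frac{j_{\mathcal C}}2\Big),
\end{equation}
and every term of the last sum is nonpositive.

\emph{Step 3: conclusion.}
Suppose that no two stopping sets are separated. If there is a rich cluster, then it is unique and $\phi=0$, so $L\ge4$. Attach four of its leaves as pendant points to a spanning tree of the cluster. The resulting tree has maximum degree at most $3$. Pair the four leaves by two paths of least total length. These paths share no tree edge, and hence share no node. They give two separated stopping sets, a contradiction.

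If there is no rich cluster, then $L=0$ and $\phi>0$. Fix a free hub, and let $\mathcal C_1,\dots,\mathcal C_r$ be the clusters it meets, where $r\le3$. Every other free hub meets one of them, so $\phi\le1+\sum_i(j_{\mathcal C_i}-1)$. The right side of \eqref{eq:count} is then at most $(1+r)/2\le2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal} for $p=3$]
Condition \eqref{eq:sparse} gives $2n\ge3m+4$. Let $W,W'$ be separated stopping sets; they are disjoint. Take a maximizer $x$. Multiply its coordinates in $W$ by $\sqrt s$ and those in $W'$ by $\sqrt{s'}$, where $(s,s')$ ranges over the segment of $[0,\infty)^2$ that preserves $\norm x_2$. Each monomial is multiplied by $1$, $s^{k/2}$ or $(s')^{k/2}$, with $k\ge2$. The objective is therefore convex on the segment, so an endpoint is also a maximizer. That endpoint has a zero coordinate, a contradiction.
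\end{proof}

\subsection{The AM--GM bound for $p\ge4$}

\begin{proof}[Proof of Theorem~\ref{thm:extremal} for $p\ge4$]
Here $\theta\le\frac13$. Fix a maximizer $x$ and put
\[
\pi_e:=x_e/\Lambda,\qquad d_v:=x_v^2,\qquad d_S:=\prod_{v\in S}d_v .
\]
The Lagrange equations and $\Lambda>1$ give
\begin{equation}\label{eq:lagrange}
\sum_e\pi_e=1,\qquad d_v=\sum_{e\ni v}\pi_e\le1,\qquad d_e=\Lambda^2\pi_e^2>\pi_e^2 .
\end{equation}
Define
\[
\chi(e):=2(1-\pi_e)-\pi_e\sum_{v\in e}\Big(\frac1{d_v}-1\Big),\qquad
r(e):=\theta(1-2\pi_e)-\chi(e).
\]
Then $\sum_e\chi(e)=2(m-1)-(n-p)$. By \eqref{eq:sparse}, this integer is less than $\theta(m-1)$. Since $1/\theta$ is an integer, it is at most $\theta(m-2)$. Hence
\begin{equation}\label{eq:debt}
\sum_e r(e)\ge0 .
\end{equation}
We call $r(e)$ the \emph{debt} of $e$, and we call $e$ \emph{poor} if $r(e)\ge0$. We will redistribute the debts to contradict \eqref{eq:debt}.

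\smallskip
\emph{Step 1: a local inequality.}
For $S\subset e$ with $d_S\ge\pi_e$, we claim that
\begin{equation}\label{eq:local}
\chi(e)>(1-d_S)(1-\pi_e/d_S).
\end{equation}
Put $Y=1/\pi_e>1$. The numbers $1/d_v$ for $v\in e\setminus S$ lie in $[1,Y]$. Their product is less than $Y\cdot Yd_S$, where $1\le Yd_S\le Y$. Moving two of them apart with their product fixed does not decrease their sum. So, to bound the sum, we may assume that all but one of them equal $1$ or $Y$. This gives
\[
\sum_{v\in e\setminus S}(1/d_v-1)<(Y-1)+(Yd_S-1).
\]
Also $\sum_{v\in S}(1/d_v-1)\le1/d_S-1$. Substituting both bounds into $\chi(e)$ proves \eqref{eq:local}. Taking $S=\emptyset$ shows that $\chi(e)>0$.

\smallskip
\emph{Step 2: the shape of a poor edge.}
Let $e$ be poor and write $\pi=\pi_e$. Then $\pi<\frac12$. The function $\varphi(t)=(1-t)(1-\pi/t)$ is concave on $(0,\infty)$ and invariant under $t\mapsto\pi/t$. Hence
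\[
\{t:\varphi(t)\ge\theta(1-2\pi)\}=[t_-,t_+]\subset(\pi,1),\qquad t_-t_+=\pi .
\]
This interval contains the following points.
\begin{itemize}[leftmargin=2em]
\item The point $1-\theta$, since $\varphi(1-\theta)=\theta(1-\pi/(1-\theta))$.
\item The point $s=\pi^{1/3}$, since
\[
3\varphi(s)-(1-2\pi)=2-3s-3s^2+5s^3=(5s+4)\big(s-\tfrac7{10}\big)^2+\tfrac3{20}s+\tfrac1{25}>0 .
\]
\item The point $\frac49$ when $\pi\le\frac13$, since $\varphi(\frac49)-\frac13(1-2\pi)=\frac29-\frac7{12}\pi>0$.
\end{itemize}
By \eqref{eq:local}, no $d_S$ with $S\subset e$ lies in $[t_-,t_+]$. Define the \emph{core} $A(e):=\{v\in e:d_v>t_+\}$, and call the other vertices of $e$ its \emph{tips}. A tip $u$ has $d_u<t_-$.

Since $t_+\ge\pi^{1/3}$, we have $t_+^2\ge t_-$ and $t_-^3\le\pi^2$. By the first inequality, multiplying the core values one at a time cannot jump over $[t_-,t_+]$. Therefore
\begin{equation}\label{eq:shape}
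d_{A(e)}>t_+\ge1-\theta,\qquad \pi/d_u>t_+\ge1-\theta\quad\text{for every tip }u .
\end{equation}
By the second inequality and $d_e>\pi^2$, there are at most two tips. If there were at most one, then $\chi(e)\ge1-\pi/d_{A(e)}>1-2\pi$, and $e$ would not be poor. So there are exactly two tips. At least one of them lies in another edge, since otherwise $d_e\le\pi^2$. By \eqref{eq:shape}, a vertex is a tip of at most one poor edge.

\smallskip
\emph{Step 3: passing on the debts.}
A \emph{contact} of a poor edge $e$ is a pair $(u,f)$, where $u$ is a tip of $e$ and $f\ne e$ is an edge containing $u$. Each poor edge divides its debt equally among its contacts, and the share of $(u,f)$ goes to $f$.

For a contact $(u,f)$ of $e$, put $d=d_u$ and $t=1-\pi_e/d$. Then $\pi_f/d\le t<\theta$. Also $d\le\frac34$, by \eqref{eq:shape} and $\pi_e<\frac12$. Applying \eqref{eq:local} with $S=\{u\}$ to $e$ and to $f$ gives
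\[
r(e)<\theta-2\theta(1-t)d-t(1-d),\qquad \chi(f)>(1-t)(1-d).
\]
Since $2\theta(1-t)>\theta>t$, the first bound yields
\begin{equation}\label{eq:B}
r(e)+\pi_f/d_u<\theta .
\end{equation}
Since $p-2\ge2$ and $(p-2)\theta=1-\theta\ge\frac23$, the two bounds together yield
\begin{equation}\label{eq:A}
\begin{aligned}
\chi(f)-\theta-(p-2)r(e)&>(1+t)(1-d)-1+\tfrac43(1-t)d\\
&=t+\tfrac13d(1-7t)\ \ge\ 0 .
\end{aligned}
\end{equation}
The last expression is affine in each variable, and it is nonnegative at the four corners of $[0,\frac13]\times[0,\frac34]$.

By \eqref{eq:A}, $f$ is not poor. So poor edges receive nothing and end with debt $0$. There is also at least one edge that is not poor. To contradict \eqref{eq:debt}, it now suffices to show that every edge $f$ in a contact receives a total $\Sigma_f$ satisfying
\begin{equation}\label{eq:goal}
\Sigma_f\le\chi(f)-\theta .
\end{equation}
Indeed, every edge that is not poor then ends with negative debt.

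\smallskip
\emph{Step 4: proof of \eqref{eq:goal}.}
Through each of its vertices, $f$ receives a fraction of at most one debt. If these fractions sum to at most $p-2$, then \eqref{eq:A} gives \eqref{eq:goal}. Suppose they sum to more. Then at least $p-1$ vertices of $f$ are tips.

By definition, $\chi(f)\ge2-\sum_{v\in f}\pi_f/d_v$. If all $p$ vertices are tips, then \eqref{eq:B} gives $\chi(f)-\Sigma_f\ge2-p\theta\ge\theta$. Otherwise let $z$ be the remaining vertex. Then \eqref{eq:B} gives $\chi(f)-\Sigma_f\ge1-\pi_f/d_z$, and it suffices to prove that $\pi_f/d_z\le\frac23$.

Let $e_1,\dots,e_j$ be the poor edges with a tip in $f$, where $j\le p-1$. If they had a common core, then together with $f$ they would span at most
\[
p-1+2j\le p+(2-\theta)j
\]
vertices, contrary to \eqref{eq:sparse}. So their cores are not all equal.

If two poor edges $e,e'$ have different cores, choose $a\in A(e)\setminus A(e')$. By Step~3, a tip of $e'$ lies in no other poor edge. Hence $a\notin e'$, and
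\begin{equation}\label{eq:cores}
\pi_{e'}\le1-d_a\le1-d_{A(e)}<\theta .
\end{equation}
Thus $\pi_{e_i}<\frac13$ for every $i$. By Step~2, every tip $u\in f$ has $d_u<\frac49$.

The fractions sum to more than $p-2\ge(p-1)/2$, so one of them equals $1$. Let $e$ be the corresponding poor edge, with its only contact $(u,f)$. Then $d_u=\pi_e+\pi_f$, and the other tip of $e$ has value $\pi_e$. So $d_e>\pi_e^2$ reads $\pi_f/d_u>1-d_{A(e)}$.

Choose $e'$ among the $e_i$ with $A(e')\ne A(e)$, and a tip $u'\in f$ of $e'$. By \eqref{eq:cores} and \eqref{eq:shape},
\[
\pi_f>d_u\pi_{e'}>\tfrac23d_ud_{u'} .
\]
Since $p-1\ge3$, there is a third tip $u''\in f$. Therefore
\[
\pi_f^2<d_f\le d_ud_{u'}d_{u''}d_z<\tfrac32\pi_f\cdot\tfrac49\,d_z .
\]
This gives $\pi_f/d_z<\frac23$, as required.
\end{proof}

\subsection{Reduction to a small support}

In the random model we can afford to impose \eqref{eq:sparse} only on subfamilies of bounded size. The next lemma reduces the problem to such subfamilies under a weaker sparsity condition.

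\begin{lem}[Compression]\label{lem:compress}
Let $b,k\ge1$ be integers. Let $\cG$ be a $p$-graph in which any $m$ edges, $2\le m\le bk+1$, span more than $p+(1+1/b)(m-1)$ vertices. Let $Q(y)=\sum_{e\in\cG}a_ey_e$ with $a_e\in[0,1]$, and let $y\ge0$ satisfy $\norm y_2\le1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If $|U|\le k$, there is $y'\ge0$ with $\norm{y'}_2\le\norm y_2$ and at most $5b^2k^2$ nonzero coordinates such that
\[
\sum_{e:\,|e\setminus U|\le2}a_ey_e\le Q(y').
\]
\item If $y$ has at most $k$ nonzero coordinates, then $\sum_{e\in\cG}y_e\le b$. The edges with at least three vertices outside the $j$ largest coordinates contribute at most $b/\sqrt j$ to this sum.
\end{enumerate}
\end{lem}

\begin{proof}
For $1\le j\le k$, any $bj+1$ edges span more than $p+(b+1)j$ vertices. Consequently,
\begin{equation}\label{eq:few}
\text{at most $bj$ edges have $p-1$ or more vertices in a given set of size at most $j$.}
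\end{equation}

(a) Form a multigraph on the complement of $U$ from the sets $e\setminus U$ of size two. A connected subgraph with $bk+1$ edges would give $bk+1$ edges of $\cG$ spanning at most $(b+1)k+2$ vertices. So each component has at most $bk+1$ vertices.

Call a component \emph{special} if it contains a set $e\setminus U$ of size one. By \eqref{eq:few}, there are at most $bk$ special components. Keep $y$ fixed on $U$ and on these components. Each remaining component $\mathcal C$ contributes a quadratic form $Q_{\mathcal C}(y_{\mathcal C})$. Move all their squared mass, by rescaling, to one that maximizes $Q_{\mathcal C}(y_{\mathcal C})/\norm{y_{\mathcal C}}_2^2$. This does not decrease the sum. The new support has size at most $k+(bk+1)^2\le5b^2k^2$.

(b) Relabel so that $y_1\ge y_2\ge\cdots$. An edge $e=\{i_1<\dots<i_p\}$ satisfies $y_e\le y_{i_{p-2}}y_{i_{p-1}}^2$. By \eqref{eq:few}, for each $j\le k$ at most $bj$ edges have $i_{p-1}\le j$. Summation by parts gives
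\[
\sum_ey_{i_{p-1}}^2\le b\sum_jy_j^2\le b .
\]
Finally, $y_{i_{p-2}}\le1$ always, and $y_{i_{p-2}}\le j^{-1/2}$ if $i_{p-2}>j$.
\end{proof}

\subsection{Spike/bulk split in the lower tail}

In this subsection we assume that, for a fixed integer $b\ge1$ and all large $N$,
\begin{equation}\label{eq:standing}
T\ge c\sqrt N,\qquad R_N=R_N(T)\to\infty,\qquad \rho(T)\le N^{-1-2/b}.
\end{equation}
Set $\eta=\min\{\frac14,\frac1{8\alpha b}\}$ and $\tau=TN^{-\eta}$. Then $\tau\to\infty$, and Potter's bounds give $\rho(\tau)\le N^{1/(4b)}\rho(T)$ for large $N$.

Write $h_N=h^{\rm sp}+h^{\rm bk}$, where $h^{\rm sp}$ collects the terms with $|X_I|>\tau$. Let $\cF$ be generated by the variables $|X_I|\mathbf 1\{|X_I|>\tau\}$. Given $\cF$, the couplings are independent and symmetric. In particular, the signs in $h^{\rm sp}$ are uniform. Let $q(x)$ be the sum of the $\lfloor N^{2/3}\rfloor$ largest values of $x_i^2$.

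\begin{prop}[The spike part]\label{prop:spike}
Under \eqref{eq:standing}, there is an event $\cD\in\cF$ with $\bbP(\cD)\ge e^{-(1+o(1))R_N}$ such that, uniformly on $\cD$, the following hold with conditional probability $1-o(1)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item $\norm{h^{\rm sp}}\le(b+1)T$.
\item Suppose that $\rho(T)=o(N^{\theta-2})$, so that we may take $b=4$. For any fixed $\varepsilon>0$, the event $\cD$ can be chosen so that also
\[
|h^{\rm sp}(x)|\le T\big((q(x)/p)^{p/2}+9\varepsilon\big)\qquad\text{for all unit vectors }x .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\cG=\{e:|X_e|>\tau\}$. Let $K$ be a power of two between $(\log N)^{2p+4}$ and twice that number. For (b), put $\cG_\varepsilon=\{e:|X_e|>\varepsilon T\}$ and $k=\lceil\varepsilon^{-2}\rceil$.

\smallskip
\emph{Step 1: the event and its cost.}
Let $\cD$ be the intersection of the following events. The last two are used only for (b).
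\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item $M_N\le T$, and $|X_I|\le\tau$ whenever $I$ has a repetition.
\item Any $m$ edges of $\cG$, $2\le m\le6b^3K^2$, span more than $p+(1+1/b)(m-1)$ vertices.
\item Whenever $1\le n_1\le\dots\le n_{p-1}\le N$ and $|V_j|\le n_j$, at most
\[
6N\rho(\tau)\,n_1\cdots n_{p-1}+Cn_{p-1}\log N
\]
edges of $\cG$ can be written as $\{i_1,\dots,i_p\}$ with $i_j\in V_j$ for all $j<p$.
\item Every $(p-2)$-set lies in at most $N^{3/5}$ edges of $\cG$.
\item $\cG_\varepsilon$ satisfies \eqref{eq:sparse} for all $m\le(80k^2)^p$.
\end{enumerate}
All five events are decreasing in the $|X_I|$. Since $N^{p-1}\rho(\tau)=o(R_N)$, the event (D1) has probability $e^{-(1+o(1))R_N}$.

The expected number of families violating (D2) is at most
\[
N^p\rho(\tau)\sum_{m=2}^{6b^3K^2}(pm)^{pm}\big(N^{1+1/b}\rho(\tau)\big)^{m-1}
\le R_N\,N^{\frac1{4b}-\frac3{4b}+o(1)}=o(R_N).
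\]
For (D5), the corresponding expectation is $O(R_N\,N^{2-\theta}\rho(T))=o(R_N)$. By Harris's inequality, each of (D2) and (D5) has probability at least $e^{-o(R_N)}$.

A binomial variable exceeds $t$ with probability at most $2^{-t}$ if $t$ is at least six times its mean. A union bound therefore shows that (D3) has probability $1-o(1)$ for large $C$. The same holds for (D4), where the mean is at most $N^2\rho(\tau)\le N^{9/16}$. Another application of Harris's inequality gives the bound on $\bbP(\cD)$.

\smallskip
\emph{Step 2: edges with three small coordinates.}
Condition on $\cF$ and assume $\cD$. Define the symmetric multilinear form
\[
J(y^1,\dots,y^p):=\sum_{(i_1,\dots,i_p):\,\{i_1,\dots,i_p\}\in\cG}X_{\{i_1,\dots,i_p\}}\,y^1_{i_1}\cdots y^p_{i_p}.
\]
For a power of two $n\le N$, let $\mathcal V_n$ be the set of vectors in $\{0,\pm n^{-1/2}\}^N$ with at most $n$ nonzero entries. Then $|\mathcal V_n|\le(2N+1)^n$.

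Let $y^j\in\mathcal V_{n_j}$, where $n_1\le\dots\le n_p$ and $n_{p-2}\ge K$. Then $J(y^1,\dots,y^p)$ is a linear combination of independent signs. By (D1) and (D3), its squared coefficients sum to at most
\[
\frac{CT^2}{n_p}\Big(N\rho(\tau)+\frac{\log N}K\Big)\le\frac{C'T^2\log N}{Kn_p}.
\]
Apply Hoeffding's inequality and a union bound over at most $(2N+1)^{pn_p}$ tuples for each $(n_1,\dots,n_p)$. With probability $1-o(1)$, all these values satisfy $|J|\le C''TK^{-1/2}\log N$. Assume this from now on.

Given a unit vector $x$, rank its coordinates by decreasing modulus. Let $U$ be the set of coordinates of rank less than $K$. The restriction of $x$ to the ranks in $[n,2n)$ lies in the convex hull of $\mathcal V_n$. Expanding $J(x,\dots,x)$ in these pieces shows that the edges with $|e\setminus U|\ge3$ contribute
\[
O\big(TK^{-1/2}(\log N)^{p+1}\big)=o(T)
\]
to $h^{\rm sp}(x)$, uniformly in $x$.

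\smallskip
\emph{Step 3: first compression.}
Let $Q(y)=\sum_{e\in\cG}(|X_e|/T)\,y_e$. Put $y_i=|x_i|$ if $i$ lies in an edge $e\in\cG$ with $|e\setminus U|\le2$, and put $y_i=0$ otherwise. Lemma~\ref{lem:compress}(a) gives $y'$ with at most $5b^2K^2$ nonzero coordinates such that
\[
|h^{\rm sp}(x)|/T\le Q(y')+o(1).
\]
By (D2), Lemma~\ref{lem:compress}(b) applies to $y'$. Hence $Q(y')\le b$, which proves (a).

\smallskip
\emph{Step 4: second compression.}
For (b), the event (D4) shows that $y$ has at most $pK^{p-2}N^{3/5}\le N^{2/3}$ nonzero coordinates. Hence $\norm{y'}_2^2\le q(x)$.

Let $U'$ be the set of the $k$ largest coordinates of $y'$. By Lemma~\ref{lem:compress}(b), the edges with $|e\setminus U'|\ge3$ contribute at most $4\varepsilon$ to $Q(y')$. Lemma~\ref{lem:compress}(a) then gives $y''$ with at most $80k^2$ nonzero coordinates such that
\[
\norm{y''}_2^2\le q(x),\qquad Q(y')\le Q(y'')+4\varepsilon .
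\]
By Lemma~\ref{lem:compress}(b) again, the edges outside $\cG_\varepsilon$ contribute at most $4\varepsilon$ to $Q(y'')$. By (D5), Theorem~\ref{thm:extremal} applies to the edges of $\cG_\varepsilon$ inside the support of $y''$. They contribute at most $(q(x)/p)^{p/2}$. This proves (b).
\end{proof}

\begin{lem}[The bulk part]\label{lem:bulk}
Assume \eqref{eq:standing} and $T/\sqrt N\to\infty$. Then $\bbE[\norm{h^{\rm bk}}\mid\cF]=o(T)$, uniformly.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:boe}, the conditional expectation is at most
\[
C\big(N\,\bbE[X^2;|X|\le T]\big)^{1/2}+C\tau\log^2N .
\]
The second term is $o(T)$. If $\alpha>2$, the first is $O(\sqrt N)=o(T)$. If $\alpha\le2$, note that $R_N\to\infty$ forces $T\le N^{O(1)}$. Hence $\bbE[X^2;|X|\le T]=T^2\rho(T)N^{o(1)}$, and \eqref{eq:standing} shows that the first term is $o(T)$.
\end{proof}

\subsection{Upper bounds on the cost}

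\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
The lower bounds on the cost follow from \eqref{eq:easy}.

For (i), fix $\delta\in(0,1)$ and $\varepsilon>0$. Apply Proposition~\ref{prop:spike}(b) and Lemma~\ref{lem:bulk} at the level $(1-\delta)T$. With probability at least $\exp(-((1-\delta)^{-\alpha}+o(1))R_N)$,
\begin{equation}\label{eq:pointwise}
|h_N(x)|/T\le(1-\delta)(q(x)/p)^{p/2}+10\varepsilon\qquad\text{for all unit }x .
\end{equation}
For small $\varepsilon$, this implies $\cE_{N,\infty}(T)$.

Now let $\beta<\infty$. The squared mass on a fixed set of $j=\lfloor N^{2/3}\rfloor$ coordinates has the $\mathrm{Beta}(j/2,(N-j)/2)$ law. There are $e^{o(N)}$ such sets. Thus, for each fixed $s\in[0,1)$,
\[
\mu_N(q(x)\ge s)\le(1-s)^{N/2}e^{o(N)} .
\]
Divide $[0,1]$ into finitely many short intervals. Then \eqref{eq:pointwise} gives
\[
F_{N,\beta}(T)\le f_p((1-\delta)\beta)+10\beta\varepsilon+o(1).
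\]
By \eqref{eq:strict}, this is less than $f_p(\beta)$ for small $\varepsilon$ and large $N$. In both cases $\limsup\cI_{N,\beta}(T)/R_N\le(1-\delta)^{-\alpha}$. Let $\delta\downarrow0$.

For (iii), choose $b>2/\kappa$. Apply Proposition~\ref{prop:spike}(a) and Lemma~\ref{lem:bulk} at the level $\delta T$. With probability at least $e^{-O(R_N)}$, we have $\norm{h_N}\le(b+2)\delta T$. Since $\Psi_N(g)\le\norm g$, this implies $\cE_{N,\beta}(T)$ for a small fixed $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parisi}]
By Lemma~\ref{lem:sign} for a single edge, the event in the theorem forces $M_N\le C\sqrt N$. This gives the lower bound on the cost.

For the upper bound, apply Proposition~\ref{prop:spike}(a) with $T=\delta\sqrt N$ and $b>4/(\alpha-2)$. The event $\cD$ has cost $O(N^p\rho(\sqrt N))$. Condition on $\cF$ and assume $\cD$.

Fix a large $L$, and let $\nu_L$ be the law of $X$ given $|X|\le L$. Put $Y_I=X_I$ if $|X_I|\le L$, and otherwise let $Y_I$ be a fresh sample from $\nu_L$. Given $\cF$, the $Y_I$ are i.i.d.\ with law $\nu_L$. Let $h^Y$ be their polynomial.

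The differences $X_I\mathbf 1\{|X_I|\le\tau\}-Y_I$ are conditionally independent, symmetric, and bounded by $2\tau$. Their variance is at most $L^2$ on $\cG$, and at most $8\bbE[X^2;|X|>L]$ elsewhere. By (D2), each fiber contains at most one edge of $\cG$. So Proposition~\ref{prop:boe} shows that, for large $L$ and $N$,
\[
\norm{h_N-h^Y}\le(b+2)\delta\sqrt N
\]
with conditional probability at least $\frac12$.

By Proposition~\ref{prop:ss}, the free energy of $h^Y$ converges in probability to $\mathcal P(\beta\sqrt{v_L})$, where $v_L\to1$ is the variance of $\nu_L$. The function $\mathcal P$ is convex, hence continuous, and $\Psi_N$ is $1$-Lipschitz for $\norm\cdot$. Choosing $\delta$ small and then $L$ large completes the proof.
\end{proof}

\subsection{Proof of the breakdown}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\rho=\rho(T)$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume one of the following:
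\[
\text{(a) }T\le C\sqrt N,\qquad
\text{(b) }N\rho\ge c,\qquad
\text{(c) }cN^{\theta-2}\le\rho=o(1/N).
\]

\emph{Step 1: conditioning.}
Fix $\delta\in(0,\frac16]$ with $(1-\delta)\Lambda_0\ge1+\delta$, where $\Lambda_0$ is given by \eqref{eq:gain}. In case (a), $\delta$ will also be small in terms of $C$ and the law of $X$.

For $\varepsilon>0$, let $\bbP'$ be the law conditioned on $M_N\le(1+\varepsilon)T$. Under $\bbP'$, the couplings are independent and symmetric. Call an edge \emph{heavy} if $|X_e|>(1-\delta)T$. By regular variation, this has $\bbP'$-probability $\rho'\asymp\rho$, with constants independent of $\varepsilon$. We will show that
\begin{equation}\label{eq:extra}
\bbP'(\cE_{N,\beta}(T))\le e^{-c'R_N}
\end{equation}
for large $N$, with $c'>0$ independent of $\varepsilon$. By \eqref{eq:easy}, the lower limit in the theorem is then at least $(1+\varepsilon)^{-\alpha}+c'$. Letting $\varepsilon\downarrow0$ finishes the proof.

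Call a family $\Gamma$ an \emph{obstruction} if it satisfies the hypotheses of Lemma~\ref{lem:sign} with $\lambda=1+\delta$. By that lemma and \eqref{eq:strict}, for large $N$ there is no obstruction on $\cE_{N,\beta}(T)$.

\smallskip
\emph{Step 2: stars, in cases (a) and (b).}
Take disjoint sets $V_0,V_1,V_2$ of size $n=\lfloor N/3\rfloor$. For a $(p-1)$-set $A\subset V_0$, let $\Gamma=\{A\cup\{z\}:z\in V_1\cup V_2\}$. The symmetric difference of an odd number $j$ of its members has size $p-1+j$. Hence
\[
h_\Gamma(x)=x_A\sum_zX_{A\cup\{z\}}x_z,\qquad
\norm{h_\Gamma}=p^{-p/2}\Big(\sum_zX_{A\cup\{z\}}^2\Big)^{1/2}.
\]
This form depends on only $p$ linear coordinates. Since $(1-\delta)^2+4\delta=(1+\delta)^2$, the family $\Gamma$ is an obstruction if the following two independent events occur:
\[
\sum_{z\in V_1}X_{A\cup\{z\}}^2\ge4\delta T^2,\qquad
A\cup\{z\}\text{ is heavy for some }z\in V_2 .
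\]
Put $y=n\rho'$. The second event has probability at least $1-e^{-y}$. The first has probability at least $1-e^{-c\max(1,y)}$. In case (b), this holds because one heavy edge suffices and $y$ is bounded below. In case (a), a positive fraction of the summands exceed $1$ except with probability $e^{-cN}$, and this suffices for small $\delta$.

Considering bounded and large $y$ separately, we see that $A$ gives no obstruction with probability at most $e^{-c''y}$. The $\binom n{p-1}$ choices of $A$ use disjoint couplings, and \eqref{eq:extra} follows.

\smallskip
\emph{Step 3: many sunflowers, in case (c).}
Take $2p$ disjoint sets $W,Z,U_1,\dots,U_{p-1},V_1,\dots,V_{p-1}$ of size $n=\lfloor N/(2p)\rfloor$. For a $(p-2)$-set $A\subset W$, call $u\in U_i$ \emph{$A$-active} if $A\cup\{u,v\}$ is heavy for some $v\in V_i$. These events are independent over the pairs $(A,u)$. Each has probability $s=1-(1-\rho')^n\asymp N\rho$. Put $\ell=ns$, so that
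\[
\ell\asymp N^2\rho,\qquad \ell\ge cN^\theta .
\]
Say that $A$ \emph{covers} a tuple in $U_1\times\dots\times U_{p-1}$ if all its entries are $A$-active. Reveal the active vertices for the $L=\binom n{p-2}$ sets $A$, one set at a time.

Suppose that fewer than half of the tuples have been covered so far. The number $Y$ of new tuples covered at the next step then has $\bbE Y\ge\ell^{p-1}/2$ and $\bar\Delta\le2^p\ell^{p-2}\,\bbE Y$. Call such a step \emph{bad} if $Y<\ell^{p-1}/4$. By Janson's inequality, each step is bad with conditional probability at most $e^{-c\ell}$. So at least $L/2$ steps are bad with probability at most
\[
2^Le^{-c\ell L/2}\le e^{-c''N^p\rho}.
\]
Outside this event, the number of covered tuples is at least
\[
\min\{n^{p-1}/2,\ L\ell^{p-1}/8\}\ge cN^{p-1}.
\]
The last inequality uses $\ell^{p-1}\ge cN$, which is the threshold assumption.

\smallskip
\emph{Step 4: tying a sunflower.}
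Condition on all couplings except those of the edges $\{u_1,\dots,u_{p-1},z\}$ with $u_i\in U_i$ and $z\in Z$. For each covered tuple, choose $A$ and $v_1,\dots,v_{p-1}$ so that every $e_i=A\cup\{u_i,v_i\}$ is heavy. For $z\in Z$, let $\Gamma$ be the tied sunflower \eqref{eq:tied}.

Consider the symmetric differences of an odd number of members of $\Gamma$. Those of size at most $p$ are $e_1,\dots,e_{p-1}$ and the sets obtained from $e_0$ by replacing an even number of the $u_i$ by the corresponding $v_i$. All their couplings have been revealed except $X_{e_0}$.

Evaluate $h_\Gamma$ at the vector used in \eqref{eq:gain}, giving $x_{v_i}$ the sign of $X_{e_i}$ and choosing the better sign for $x_z$. The value is
\[
\theta\sum_{i=1}^{p-1}|X_{e_i}|+t\,\theta^{(p-1)/2}\,|X_{e_0}+\xi|,
\]
where $\xi$ depends only on the revealed couplings. If $e_0$ is heavy and $X_{e_0}\xi\ge0$, then
\[
\norm{h_\Gamma}\ge(1-\delta)\Lambda_0\,p^{-p/2}T,
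\]
so $\Gamma$ is an obstruction. By symmetry, this happens with conditional probability at least $\rho'/2$. These events are independent over at least $cN^p$ choices of $e_0$. Together with Step~3, this gives
\[
\bbP'(\cE_{N,\beta}(T))\le e^{-c''N^p\rho}+(1-\rho'/2)^{cN^p},
\]
which proves \eqref{eq:extra}.
\end{proof}

\end{document}
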